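# Width and sample complexity of learning conditional value-at-risk and expected shortfall: Lipschitz losses in Gaussian factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments suggest that randomized neural networks learn prices well, conditional expected shortfall (ES) less well, and conditional value-at-risk (VaR) poorly. We prove such a hierarchy for worst-case Lipschitz losses of $d\ge3$ Gaussian risk factors, at a fixed confidence level and a fixed correlation $\rho$ between current and future factors. A small root mean square error $\delta$ takes $\binom{d+k}{k}^{\Theta(1)}$ units in one hidden layer, where $k$ is of order $\log(1/\delta)$ for the price, $1/\delta$ for ES and $1/\delta^2$ for VaR. This holds whether the layer is random or trained, and the lower bounds extend to all frozen features with a linear readout. More generally, $k$ is of order $\delta^{-2/j}$ for a risk measure whose distortion is smooth apart from one singularity of order $j$.

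The hierarchy disappears when a fixed layer is placed after the linear regression. One regression then learns all these risk measures from $\big(\binom{d+k}{k}\delta^{-2}\big)^{1+o(1)}$ samples, with $k=\lceil\log\delta/\log\rho\rceil$. This is minimax up to a constant factor in the exponent, and to first logarithmic order when $d/\log(1/\delta)$ tends to $0$ or $\infty$. Our upper bounds use hidden weights of small scale, and the sharp sample size uses the exact Gram matrix of the features.

**Keywords:** *Value-at-Risk, Expected Shortfall, Distortion risk measures, Randomized neural networks, Depth separation, Minimax sample complexity.*

## 1 Introduction

The capital and margin components of XVA require the conditional expectation, value-at-risk (VaR) and expected shortfall (ES) of a future loss. These must be computed as functions of many risk factors, at every date of a simulation (Albanese et al. 2021). Randomized neural networks are attractive for this task because only their linear readout is trained. Nguyen (2020) tested them on the three targets. They competed with fully trained networks for the conditional expectation, which we call the price. They lost some accuracy for ES and were markedly inaccurate for VaR.

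These experiments raise two questions. (i) Does the ordering come from the training losses, or do the three targets need networks of different sizes? (ii) Can VaR and ES still be learned by one linear regression, with about as many units and samples as a price?

On the first question, we show that in Gaussian factor models the targets themselves differ. Conditional expectation makes a Lipschitz loss analytic. In the worst case, ES adds exactly one derivative and VaR adds none, uniformly in the dimension. No choice of training loss can remove the resulting gaps in width.

On the second question, the answer is positive. The roughness of VaR and ES comes from a known scalar nonlinearity applied to smooth conditional probabilities. This nonlinearity can be built into a fixed last hidden layer, and the regression moved to the middle of the network.

### 1.1 Learning Framework

Let $d\ge3$, $\rho\in(0,1)$ and $\tau=\sqrt{1-\rho^2}$. Let $X,W\sim\gamma=\mathcal N(0,\mathbf I_d)$ and $U\sim\mathcal N(0,1)$ be independent, and set

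$$Z=\rho X+\tau W,\qquad Y=\varphi(Z,U).\tag{1}$$

Here $X$ and $Z$ are the standardized current and future factors, and $U$ is an additional source of risk. The payoff $\varphi$ ranges over the class $\mathcal L$ of 1-Lipschitz functions on $\mathbb R^{d+1}$ with $|\mathrm EY|\le1$. For Brownian factors at dates $t<T$, we have $\rho=\sqrt{t/T}$. After rescaling, $\mathcal L$ contains portfolios of puts, basket puts and call spreads in the Black–Scholes model, and of calls in the Bachelier model.

We write $\|\cdot\|$ for the norm of $L^2(\gamma)$ and $\Phi$ for the standard normal distribution function. We fix a real analytic, non-polynomial activation $\sigma$ which, with all its derivatives, has at most polynomial growth. Sigmoid and Softplus are examples.

Let $R$ be the price, VaR or ES of $Y$, as a function of $X$. We study four complexities.

- $N^{\rm lin}(\delta)$ is the least $N$ for which some random linear space $V\subset L^2(\gamma)$ of dimension at most $N$, whose law does not depend on $\varphi$, satisfies $\mathrm E\operatorname{dist}(R,V)^2\le\delta^2$ for all $\varphi\in\mathcal L$.
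- $N^{\rm elm}(\delta)$ is defined in the same way for extreme learning machines (Huang et al. 2006). The space $V$ is then spanned by $\sigma(\eta w_i\cdot x+b_i)$, $i\le N$, with i.i.d. standard Gaussian $(w_i,b_i)$ and a deterministic scale $\eta>0$ of our choice.
- $N^{\rm nn}(\delta)$ is the least $N$ such that every $R$ is within $\delta$ of a sum of $N$ square integrable ridge functions $g_i(v_i\cdot x)$, which may depend on $\varphi$. This covers trained one-hidden-layer networks with unrestricted weights.
- $n(\delta)$ is the least $n$ for which some estimator based on $n$ i.i.d. copies of $(X,Y)$ satisfies $\mathrm E\|\hat R-R\|^2\le\delta^2$ for all $\varphi\in\mathcal L$.

Both $N^{\rm lin}$ and $N^{\rm nn}$ are at most $N^{\rm elm}$. Our answers involve the dimension of the space $\mathcal P_k$ of polynomials of degree at most $k$:

$$D(k)=\binom{d+k}{k}=\prod_{i=1}^d\Big(1+\frac ki\Big)=\prod_{i=1}^k\Big(1+\frac di\Big),\qquad D(l)\ge D(k)^{l/k}\quad(l\le k).\tag{2}$$

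The inequality follows from Bernoulli's inequality, applied to each factor of the first product.

### 1.2 Outline and Contributions

Section 2 introduces distortion risk measures and reviews earlier work. Section 3 approximates them by polynomials, with constants free of the dimension. Section 4 determines the widths, and Section 5 the sample complexity. Standard facts are collected in the Appendix as (F1)–(F5).

Our main contributions are (i) upper and lower bounds on the three widths that match up to a constant factor in the exponent (Theorem 4.6), and (ii) a single regression that attains the minimax sample complexity in the same sense, and to first logarithmic order in low and high dimension (Theorem 5.5). Both hold for all $d\ge3$ and all $\delta$ below a threshold $\delta_0$ independent of $d$. For fixed $\rho$ and confidence level, and $d^{-1/4}\le\delta\le\delta_0$, they give Table 1.

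*Table 1 – Worst-case complexities over $\mathcal L$*

| | Price | ES | VaR |
|---|---|---|---|
| Units in one hidden layer, random or trained | $d^{\Theta(\log(1/\delta))}$ | $d^{\Theta(1/\delta)}$ | $d^{\Theta(1/\delta^2)}$ |
| Units of Algorithm 1 | $d^{O(\log(1/\delta))}$ | $d^{O(\log(1/\delta))}$ | $d^{O(\log(1/\delta))}$ |
| Minimax sample size | $d^{\Theta(\log(1/\delta))}$ | $d^{\Theta(\log(1/\delta))}$ | $d^{\Theta(\log(1/\delta))}$ |

## 2 Conditional Distortion Risk Measures

### 2.1 Definitions

Let $S_t(x)=\mathrm P(\varphi(\rho x+\tau W,U)>t)$ be the conditional survival function of $Y$.

**Definition 2.1** (Distortion risk measure, cf. Wang (1996)). *A distortion is a nondecreasing, left-continuous function $G$ on $[0,1]$, with $G(0)=0$ and $G(1)=1$, such that $H(u)=\frac{G(u)-u}{u(1-u)}$ is bounded on $(0,1)$. Its conditional risk measure is*

$$R(x)=\int_{\mathbb R}\big[G(S_t(x))-\mathbb 1_{\{t<0\}}\big]\,dt.\tag{3}$$

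**Definition 2.2** (Order). *Suppose that $G=G_-$ on $[0,\epsilon]$ and $G=G_+$ on $(\epsilon,1]$, where $\epsilon\in(0,1)$ and $G_\pm\in C^\infty([0,1])$. Then $G$ has order $j\ge1$ if the first derivative of $G_+-G_-$ that does not vanish at $\epsilon$ is the one of order $j-1$. We denote its value by $\Delta$.*

At confidence level $1-\epsilon$, VaR corresponds to $G(u)=\mathbb 1_{\{u>\epsilon\}}$, of order 1. ES corresponds to $G(u)=\min(u/\epsilon,1)$, of order 2. The price corresponds to the identity and serves as a benchmark. We set

$$k_j=\lceil\delta^{-2/j}\rceil,\qquad k_*=\Big\lceil\frac{\log(1/\delta)}{\log(1/\rho)}\Big\rceil.$$

Throughout, $c$, $C$ and $\delta_0$ are positive constants that depend only on $\rho$ and $G$ and may change from line to line.

### 2.2 Functional Representations

**A. Monotone payoffs**

By (3), $R(x)$ is the mean of the law with survival function $G(S_t(x))$. Since $G(u)\le Cu$ and $1-G(u)\le C(1-u)$, we have $|R(X)|\le C\,\mathrm E[\,|Y|\mid X]$. Hence $\|R\|\le C$ by (F2).

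Distorting a law commutes with taking its image under a continuous nondecreasing map. Let $\nu$ be the distorted standard normal law, so that $\nu((y,\infty))=G(1-\Phi(y))$. If $Y=g(\xi)$ with $g$ Lipschitz and nondecreasing, then

$$R(x)=\int g(\mu+\varsigma y)\,\nu(dy)\qquad\text{when }\xi\mid X=x\ \sim\mathcal N(\mu,\varsigma^2),\tag{4}$$

$$R(x)=g(0)+\int_0^\infty g'(y)\,G\big(\mathrm P(\xi>y\mid X=x)\big)\,dy\qquad\text{when }\xi\ge0.\tag{5}$$

**B. General payoffs**

**Lemma 2.3.** *For $\varphi\in\mathcal L$, $x\in\mathbb R^d$ and any Borel function $\psi\ge0$ on $[0,1]$ that vanishes at $0$ and $1$,*

$$\int_{\mathbb R}\psi(S_t(x))\,dt\le2\int_0^1\frac{\psi(u)}{u(1-u)}\,du.\tag{6}$$

*Proof.* The map $(w,u)\mapsto\varphi(\rho x+\tau w,u)$ is 1-Lipschitz. By (F2), the map $t\mapsto\Phi^{-1}(S_t(x))$ does not shrink distances on the interval where it is finite. The image of Lebesgue measure under this map is therefore dominated by Lebesgue measure. The left side of (6) is thus at most $\int\psi(\Phi(y))\,dy$. We substitute $u=\Phi(y)$ and use $\Phi(1-\Phi)\le2\Phi'$. □

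### 2.3 Overview of Related Work

Barrera et al. (2022), Padilla et al. (2022) and Yu et al. (2025) bound the errors of neural VaR or ES estimators, and Wang & Feng (2024) treat quantile regression with random features. These bounds either contain an approximation error or assume regularity of the target. We derive the regularity from the market model, and show that the width it dictates for a direct fit is far above what learning requires.

For prices, Gonon (2023) proves random feature rates free of the curse of dimensionality. The approximation constants there scale with the $L^1(\mathbb R^d)$ norm of the payoff, which is not bounded on $\mathcal L$. Hsu et al. (2021) find the width $D(\lceil\delta^{-2}\rceil)^{\Theta(1)}$ for random ReLU approximation of all Lipschitz functions on a cube, together with Sobolev analogues. The dimension argument of Section 4.2 follows them, Barron (1993) and Yehudai & Shamir (2019).

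Sontag (1991) observed that inverting a function can require a second hidden layer. Depth separation for radial functions goes back to Eldan & Shamir (2016), and Bortolotto et al. (2026) establish it under Gaussian measure. Bruna (2026) bounds shallow widths by flattening Hermite tensors. We use this device in Lemma 4.4 to obtain the uniform radial estimate that we need.

Regressing threshold indicators is known as distribution regression (Foresi & Peracchi 1995, Chernozhukov et al. 2013). Our inversion step is the rearrangement of Chernozhukov et al. (2010). Kostic et al. (2024) likewise obtain quantiles from a low-rank approximation of the conditional expectation operator. What we add is the minimax optimality of this approach in model (1) and its separation from all linear readouts on frozen features.

## 3 Polynomial Approximation of Conditional Risk Measures

Let $\Pi_k$ be the orthogonal projection on $\mathcal P_k$, and let $e_k(f)=\|f-\Pi_kf\|$. A polynomial distortion turns $R$ into the price of a claim on several conditional copies of the market. We first show that such prices are smooth.

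**Lemma 3.1.** *Let $Z_i=\rho X+\tau W_i$, where $(W_i,U_i)_{i\le M}$ are i.i.d. copies of $(W,U)$, independent of $X$. For any square integrable function $F$ of $(Z_i,U_i)_{i\le M}$,*

$$e_k\big(\mathrm E[F\mid X=\cdot\,]\big)\le\rho^{k/M}(\mathrm EF^2)^{1/2}.$$

*Proof.* Let $\bar Z$ be the average of the $Z_i$, and let $Z^*=\bar Z/\sqrt{\rho^2+\tau^2/M}\sim\gamma$. The variables $(Z_i-\bar Z,U_i)_{i\le M}$ are independent of $(X,\bar Z)$. Hence $\mathrm E[F\mid X,\bar Z]=f(Z^*)$ for a function $f$ with $\|f\|^2\le\mathrm EF^2$.

In the notation of (F1), $\mathrm E[F\mid X]=T_rf(X)$ with $r^{-2}=1+\tau^2/(M\rho^2)$. Bernoulli's inequality gives $r^{-2M}\ge\rho^{-2}$. We conclude from $e_k(T_rf)\le r^k\|f\|$. □

Let $E_m(H)$ be the distance in $L^1([0,1])$ from $H$ to the polynomials of degree at most $m$.

**Theorem 3.2** (Dimension-free approximation). *For every distortion, every $\varphi\in\mathcal L$ and all $k,m\ge1$,*

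$$e_k(R)\le2E_m(H)+\big[1+4(m+1)^26^m\|H\|_{L^1}\big]\rho^{k/(m+2)}.\tag{7}$$

*The price satisfies $e_k(R)\le\rho^k$. If $G$ has order $j$, then*

$$e_k(R)\le Ck^{-j/2}.\tag{8}$$

*Proof.* The bound for the price is Lemma 3.1 with $M=1$ and $F=Y-\mathrm EY$, since $\operatorname{Var}Y\le1$. In general,

$$R=\mathrm E[Y\mid X=\cdot\,]+\int S_t(1-S_t)H(S_t)\,dt.$$

Let $p(u)=\sum_{i\le m}c_iu^i$ attain $E_m(H)$. By (6), replacing $H$ with $p$ changes the integral by at most $2E_m(H)$, at every $x$.

We have $\|p\|_{L^1}\le2\|H\|_{L^1}$. The coefficient of $p$ on the $i$-th shifted Legendre polynomial is at most $(2i+1)\|p\|_{L^1}$ in absolute value. The absolute values of the monomial coefficients of that polynomial sum to at most $6^i$. Thus $\sum|c_i|\le2(m+1)^26^m\|H\|_{L^1}$.

With $Y_l=\varphi(Z_l,U_l)$, Fubini's theorem gives

$$\int S_t(X)^{i+1}(1-S_t(X))\,dt=\mathrm E\Big[\big(\min_{l\le i+1}Y_l-Y_{i+2}\big)^+\,\Big|\,X\Big].$$

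The variable on the right is bounded by $|Y_1-Y_{i+2}|$, whose $L^2$ norm is at most 2. Lemma 3.1 with $M=i+2\le m+2$ now proves (7).

If $G$ has order $j$, then $H$ is smooth up to the endpoints on each side of $\epsilon$, and its derivatives of order below $j-1$ match at $\epsilon$. Its $j$-th difference with step $h$ is $O(h^{j-1})$ on an interval of length $jh$ and $O(h^j)$ elsewhere. By (F3), $E_m(H)\le Cm^{-j}$.

Take $m=\lfloor c\sqrt k\rfloor$ with $c$ small. The second term of (7) then decreases exponentially in $\sqrt k$, which gives (8) for large $k$. The bound $\|R\|\le C$ covers the remaining $k$. □

## 4 Networks with a Linear Readout

### 4.1 Extreme Learning Machines

Units with small weights reproduce polynomials, as in Mhaskar (1996) and in the flat limit of Driscoll & Fornberg (2002).

**Lemma 4.1.** *For every $k\ge1$ there is a scale $\eta$, depending only on $d,k,\rho,\sigma$, with the following property. If $V$ is the span of $D(k)$ random units and $\beta=\sup\{\operatorname{dist}(p,V):p\in\mathcal P_k,\ \|p\|\le1\}$, then*

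$$\mathrm E\beta^2\le\rho^{2k},\qquad\operatorname{dist}(f,V)\le e_k(f)+\beta\|f\|\quad\text{for all }f\in L^2(\gamma).\tag{9}$$

*Proof.* As $\eta\to0$, Taylor's formula gives, in $L^2(\gamma)$ and with multi-indices $a$,

$$\sigma(\eta w_i\cdot x+b_i)=\sum_{|a|\le k}\sigma^{(|a|)}(b_i)\,w_i^a\,\frac{\eta^{|a|}x^a}{a!}+O(\eta^{k+1}).$$

The $D(k)$ functions $(w,b)\mapsto\sigma^{(|a|)}(b)w^a$ are analytic and linearly independent. The determinant of $(\sigma^{(|a|)}(b_i)w_i^a)_{i,a}$ is therefore a nonzero analytic function of the weights, and it is almost surely nonzero.

Inverting this matrix shows that $V$ contains a function $x^a+O(\eta)$ for each $|a|\le k$. Hence $\beta\to0$ almost surely. Since $\beta\le1$, dominated convergence gives the first bound for small $\eta$. The second follows by approximating $\Pi_kf$. □

### 4.2 Arbitrary Frozen Layers

Let $\hat\nu(\omega)=\int e^{\mathrm i\omega y}\nu(dy)$.

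**Proposition 4.2.** *Let $G$ be any distortion, let $l\ge1$ be an integer, and let $\omega>0$ satisfy $\rho^2\omega^2\ge32l$. If $0<\delta\le|\hat\nu(\tau\omega)|/(8\omega)$, then $N^{\rm lin}(\delta)\ge D(l)^{1/3}/4$.*

*Proof.* For a unit vector $v$ and a phase $\theta$, the payoff

$$\varphi(z)=\frac{v\cdot z}2+\frac{\cos(\omega v\cdot z+\theta)}{2\omega}$$

belongs to $\mathcal L$ and is nondecreasing in $v\cdot z$. By (4), the risk measures for the phases $\theta$ and $\theta+\pi$ differ by $\omega^{-1}\operatorname{Re}[\hat\nu(\tau\omega)e^{\mathrm i\theta}\psi_v]$, where $\psi_v(x)=e^{\mathrm i\rho\omega v\cdot x}$.

Let $V$, of dimension at most $N$, achieve accuracy $\delta$. The real and imaginary parts of $\psi_v$ then lie at root mean square distance at most $2\delta\omega/|\hat\nu(\tau\omega)|\le1/4$ from $V$. If $\Pi_V$ is the projection on the complexification of $V$, we get $\mathrm E\|\Pi_V\psi_v\|^2\ge7/8$.

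With $\lambda=\rho^2\omega^2$, the Hermite components of the waves satisfy

$$\langle\psi_v^{[m]},\psi_{v'}^{[m]}\rangle=e^{-\lambda}\frac{\lambda^m}{m!}(v\cdot v')^m.$$

Let $\psi_v^+$ be the part of degree at least $2l$. Chebyshev's inequality for the Poisson law gives $\|\psi_v-\psi_v^+\|^2\le\lambda/(\lambda-2l)^2\le1/16$. Hence $\mathrm E\|\Pi_V\psi_v^+\|^2\ge1/4$.

Now draw $v$ uniformly on the sphere, independently of $V$. The operator $f\mapsto\mathrm E_v[\langle f,\psi_v^+\rangle\psi_v^+]$ has the same norm as the integral operator on the sphere with kernel $\langle\psi_v^+,\psi_{v'}^+\rangle$. This kernel is bounded in modulus by $(v\cdot v')^{2l}$. By Schur's test, the norm is at most $\mu_l=\mathrm Ev_1^{2l}$.

Summing over an orthonormal basis of $V$ gives $1/4\le N\mu_l$. Finally, by (F4),

$$\mu_l^{-1}=\prod_{i=1}^l\Big(1+\frac{d-1}{2i-1}\Big)\ge\prod_{i=1}^l\Big(1+\frac d{3i}\Big)\ge D(l)^{1/3}.\qquad\square$$

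**Remark 4.3.** The bound applies to deep randomized layers and to radial basis networks whose centers are computed from the covariates. Kernel quantile regression (Takeuchi et al. 2006), with a kernel chosen without the responses, returns an element of a space of dimension at most $n+1$ determined by the covariates. It therefore needs at least $N^{\rm lin}(\delta)-1$ samples.

### 4.3 A Trained Hidden Layer

The preceding targets are ridge functions, so they say nothing about $N^{\rm nn}$. We use radial payoffs instead.

**Lemma 4.4.** *Let $l\ge2$, let $f\in L^2(\gamma)$ be radial, and let $g$ be a sum of $N\le D(l)^{1/24}/2$ square integrable ridge functions. Then $\|f-g\|^2\ge e_{2l-1}(f)^2/18$.*

*Proof.* The odd Hermite components of $f$ vanish. It suffices to show that $\|f^{[2m]}-g^{[2m]}\|^2\ge\|f^{[2m]}\|^2/18$ for each $m\ge l$.

Identify these components with symmetric tensors as in (F1), and view the tensors as matrices on $(\mathbb R^d)^{\otimes m}$. A ridge function contributes a multiple of $v^{\otimes2m}$, so $g^{[2m]}$ has rank at most $N$. By rotation invariance, $f^{[2m]}$ is a multiple of $\mathbf M=\mathrm E[v^{\otimes m}(v^{\otimes m})^T]$, with $v$ uniform on the sphere.

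The nonzero eigenvalues of $\mathbf M$ are those of the kernel $(v\cdot v')^m$. This kernel acts by a scalar $\lambda_i$ on the spherical harmonics of degree $i$, which form a space of dimension $h_i$. By (F4), the weight $p_i=h_i\lambda_i^2/\|\mathbf M\|_F^2$ is also the share of degree $i$ in the squared norm of $v\mapsto v_1^m$.

Let $\Lambda$ take the value $i(i+d-2)$ with probability $p_i$. The spherical Laplacian satisfies

$$-\Delta_Sv_1^m=m(m+d-2)v_1^m-m(m-1)v_1^{m-2}.$$

With the moments $\mu_m$ of (F4), we obtain

$$\mathrm E\Lambda=m(m+d-2)-m(m-1)\frac{\mu_{m-1}}{\mu_m}=\frac{m^2(d-1)}{2m-1},$$

$$\frac{\operatorname{Var}\Lambda}{(\mathrm E\Lambda)^2}=\frac{m^2(m-1)^2}{(\mathrm E\Lambda)^2}\Big(\frac{\mu_{m-2}}{\mu_m}-\frac{\mu_{m-1}^2}{\mu_m^2}\Big)=\frac{2(m-1)^2(d+2m-2)}{m^2(2m-3)(d-1)}\le\frac54.$$

By the Paley–Zygmund inequality, the degrees with $i(i+d-2)\ge m(d-1)/4$ carry weight at least $1/9$.

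Fix such a degree $i$. If $i\le d$, then $m\le8i$. If $i>d$, then $m\le12i^2/d$. In both cases $1+m/r\le(1+i/r)^8$ for $1\le r\le d$, so that $D(m)\le D(i)^8$. Therefore

$$h_i\ge\prod_{r=1}^{d-2}\Big(1+\frac ir\Big)\ge D(i)^{1/3}\ge D(m)^{1/24}\ge2N.$$

By the Eckart–Young theorem, a best approximation of rank $N$ removes $N$ eigenvalues from $\mathbf M$. It leaves at least half of the copies of each of these $\lambda_i$, hence at least $1/18$ of $\|\mathbf M\|_F^2$. □

We next show that radial payoffs saturate (8) in every dimension.

**Lemma 4.5.** *For every $k\ge1$ there is a payoff in $\mathcal L$, depending only on $|z|$, such that $e_k(R)\ge ck^{-j/2}$ if $G$ has order $j$, and $e_k(R)\ge c^k$ if $G$ is the identity.*

*Proof.* **A. An oscillatory test.** Let $L\ge1$ be a constant, chosen below, and let $I=[\sqrt d,\sqrt d+3L]$. Let $\chi\ge0$ be a translate of a fixed smooth function, supported in $I$ and equal to 1 on its middle third. We identify a radial function with its profile and set

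$$\mathcal J_\omega(f)=\int f(r)\chi(r)e^{\mathrm i\omega r}dr.$$

The density of $|X|$ is at least $c$ on $I$. Indeed, Stirling's formula bounds it below at $\sqrt d$, and its logarithmic derivative $(d-1)/r-r$ is bounded on $I$ uniformly in $d$.

Suppose that $\|f\|\le C$ and $e_m(f)\le Cm^{-j/2}$ for all $m\ge1$. The polynomial $p=\Pi_kf$ is radial. By (F1) and a summation over dyadic blocks,

$$\|\nabla^ip\|^2\le\|f\|^2+\sum_{m\le k}m^{j+1}\|f^{[m]}\|^2\le Ck,\qquad 0\le i\le j+1.$$

The $i$-th radial derivative of $p$ is bounded pointwise by $|\nabla^ip|$. Integrating $\mathcal J_\omega(p)$ by parts $j+1$ times, and bounding $\mathcal J_\omega(f-p)$ by the Cauchy–Schwarz inequality, we get

$$|\mathcal J_\omega(f)|\le Ce_k(f)+C\sqrt k\,\omega^{-j-1}.\tag{10}$$

**B. Distortions of order $j$.** Let $F(y,r)=\mathrm P(|\rho r\mathbf e_1+\tau W|>y)$ for $y,r>0$, where $\mathbf e_1$ is a unit vector. This noncentral chi survival function is smooth, with $\partial_yF<0$ and $\partial_rF>0$. By (F1), each of its derivatives in $r$ is bounded independently of $d$.

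Define the increasing function $Q$ by $F(Q(r),r)=\epsilon$, and put $A(r)=(\partial_rF)(Q(r),r)$. By (F2), $|\partial_yF|\ge\Phi'(\Phi^{-1}(\epsilon))$ at $(Q(r),r)$. Implicit differentiation then gives $cQ'\le A\le C$. In particular, $Q(I)$ has length at most $C$.

The variable $|\rho r\mathbf e_1+\tau W|$ has variance at most 1 and second moment $\rho^2r^2+\tau^2d$. Chebyshev's inequality gives $|Q(r)-\sqrt{\rho^2r^2+\tau^2d}|\le C$. The square root has derivative at least $\rho^2$ for $r\ge\sqrt d$. We can thus fix $L$, independently of $d$, so that $Q$ increases by at least 1 on the middle third of $I$. By Jensen's inequality,

$$\int A^{j-1}Q'\chi\,dr\ge c\int(Q')^j\chi\,dr\ge c.\tag{11}$$

Let $y=Q(r_0)$ with $r_0\in I$. The function $r\mapsto G(F(y,r))$ has bounded derivatives on each side of $r_0$. Those of order below $j-1$ match at $r_0$, and the one of order $j-1$ jumps by $\Delta A(r_0)^{j-1}$. Integrating by parts $j+1$ times gives, uniformly in $d$, $r_0$ and $\omega\ge1$,

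$$\mathcal J_\omega\big(G(F(y,\cdot))\big)=(\mathrm i/\omega)^j\Delta A(r_0)^{j-1}\chi(r_0)e^{\mathrm i\omega r_0}+O(\omega^{-j-1}).\tag{12}$$

Define $g$ by $g(0)=0$, $g'=0$ outside $Q(I)$, and $g'(Q(r))=\mathbb 1_{\{\cos(\omega r+\theta)>0\}}$ for $r\in I$. Then $0\le g\le C$, and $\varphi(z)=g(|z|)-\mathrm Eg(|Z|)$ belongs to $\mathcal L$. The centering constant contributes $O(\omega^{-j-1})$ to $\mathcal J_\omega(R)$. We combine (5) and (12), substitute $y=Q(r)$, and take a real part:

$$|\mathcal J_\omega(R)|\ge|\Delta|\,\omega^{-j}\int\big(\cos(\omega r+\theta)\big)^+A^{j-1}Q'\chi\,dr-C\omega^{-j-1}.$$

The average of $(\cos(\omega r+\theta))^+$ over $\theta$ is $1/\pi$. By (11), some phase gives $|\mathcal J_\omega(R)|\ge c\omega^{-j}-C\omega^{-j-1}$. Theorem 3.2 allows us to apply (10) to $R$. Taking for $\omega$ a large constant multiple of $\sqrt k$ proves the claim.

**C. The price.** Take $L=1$ and $\varphi(z)=\cos(\omega|z|)/\omega$. Then $e_m(\varphi)\le m^{-1/2}$ by (F1), and $|\mathcal J_\omega(\varphi)|\ge c/\omega$ for large $\omega$. With $\omega$ as above, (10) for $j=1$ gives $e_k(\varphi)\ge c_1k^{-1/2}$.

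The degrees in $(k,K]$, where $K=\lceil4k/c_1^2\rceil$, therefore carry norm at least $c_1k^{-1/2}/2$. Hence $e_k(T_\rho\varphi)\ge\rho^Kc_1k^{-1/2}/2\ge c^k$. □

### 4.4 The Required Width

We can now conclude on the first question.

**Theorem 4.6** (Width of conditional risk measures). *Let $k=k_j$ if $G$ has order $j$, and $k=k_*$ if $G$ is the identity. For all $d\ge3$ and $\delta\le\delta_0$,*

$$D(k)^c\le\min\{N^{\rm lin}(\delta),N^{\rm nn}(\delta)\}\le N^{\rm elm}(\delta)\le D(k)^C.$$

*In particular, all three widths are $D(\lceil\delta^{-2}\rceil)^{\Theta(1)}$ for VaR and $D(\lceil\delta^{-1}\rceil)^{\Theta(1)}$ for ES.*

*Proof.* Theorem 3.2 and Lemma 4.1 give accuracy $\delta$ with $D(k')$ units, for some $k'\le Ck$. The upper bound follows from (2).

Suppose that $G$ has order $j$. The $j$-th distributional derivative of $y\mapsto G(1-\Phi(y))$ is a nonzero multiple of a Dirac mass plus an integrable function. By the Riemann–Lebesgue lemma, $\omega^{j-1}|\hat\nu(\omega)|$ has a positive limit. Proposition 4.2 then applies with $\omega=c\delta^{-1/j}$. For the identity, $\hat\nu(\omega)=e^{-\omega^2/2}$, and we take $\omega=c\sqrt{\log(1/\delta)}$. In both cases $N^{\rm lin}\ge D(l)^{1/3}/4$ for some $l\ge ck$.

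Lemmas 4.4 and 4.5 likewise give $N^{\rm nn}>D(l)^{1/24}/2$ for some $l\ge ck$. As $D(l)\ge l$, the numerical factors are absorbed for small $\delta$, and (2) concludes. □

These lower bounds concern approximation alone. They apply equally to the pinball loss, its Huber smoothing, the quadratic second step for ES and the joint loss.

## 5 Training the Middle Layer

### 5.1 Training Algorithm

Extend $G$ by 0 below 0 and by 1 above 1. Let $(X_i,Y_i)_{i\le n}$ be the sample.

**Algorithm 1.** The inputs are a degree $k\ge1$ and a power of two $J\ge2$.

1. Draw the vector $a(x)$ of the $N=D(k)$ units of Lemma 4.1. Let $\Sigma^+$ be the pseudo-inverse of $\Sigma=\int aa^Td\gamma$.
2. Set $B=1+2\sqrt{\log J}$, $h=2B/J$ and $t_l=-B+lh$ for $l=1,\dots,J$.
3. Regress all the threshold indicators on the same features:
$$\hat S_l(x)=a(x)^T\Sigma^+\frac1n\sum_{i=1}^na(X_i)\mathbb 1_{\{Y_i>t_l\}}.$$
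4. Return $\hat R(x)=-B+h\sum_{l=1}^JG(\hat S_l(x))$.

The entries of $\Sigma$ are two-dimensional Gaussian integrals that do not depend on the payoff. Step 3 solves one linear system with $J$ right-hand sides, and it does not involve $G$.

Step 4 is a second hidden layer with fixed output weights. For VaR it has $J$ threshold units. For ES it has $2J$ ReLU units, since $G(u)=(u/\epsilon)^+-(u/\epsilon-1)^+$.

### 5.2 Convergence Analysis

Let $V$ be the span of the features. Its worst pricing error is

$$\kappa=\sup\big\{\operatorname{dist}(\mathrm E[\psi(Y)\mid X=\cdot\,],V):\ \mathrm E\psi(Y)^2\le1\big\}.$$

The next lemma uses the dyadic argument of Rademacher and Menshov. Its proof does not use model (1).

**Lemma 5.1.** *Conditionally on the features, $\mathcal E(x)=\max_l|\hat S_l(x)-S_{t_l}(x)|$ satisfies*

$$\mathrm E\|\mathcal E\|^2\le(1+\log_2J)^2\Big(\kappa^2+\frac Nn\Big).$$

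*Proof.* Let $K(x,x')=a(x)^T\Sigma^+a(x')$ be the kernel of the projection on $V$. For a Borel set $A$, put

$$\varepsilon_A(x)=\frac1n\sum_iK(x,X_i)\mathbb 1_A(Y_i)-\mathrm P(Y\in A\mid X=x).$$

This error is additive in $A$. The bias–variance decomposition gives

$$\mathrm E\|\varepsilon_A\|^2\le\kappa^2\,\mathrm P(Y\in A)+\frac1n\mathrm E[K(X,X)\mathbb 1_A(Y)].$$

Over disjoint sets, these bounds sum to at most $\kappa^2+N/n$.

Group the $J$ cells $(t_1,t_2],\dots,(t_J,\infty)$ into dyadic blocks, on $1+\log_2J$ levels. Each half-line $(t_l,\infty)$ is a disjoint union of at most one block per level. Hence $\mathcal E^2\le(1+\log_2J)\sum_A\varepsilon_A^2$, where the sum runs over all blocks. We take expectations level by level. □

**Theorem 5.2** (Error of Algorithm 1). *Let $G$ be the identity or have order $j\ge1$. There is a constant $C_G$, depending only on $G$, such that for all $\varphi\in\mathcal L$,*

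$$\big(\mathrm E\|\hat R-R\|^2\big)^{1/2}\le C_G(\log J)^{3/2}\Big(\rho^k+\sqrt{\frac{D(k)}n}+\frac1J\Big).\tag{13}$$

*Proof.* Lemma 3.1 with $M=1$ and (9) give $\kappa\le\rho^k+\beta$. Thus $\mathrm E\kappa^2\le4\rho^{2k}$.

Let $R_B=-B+\int_{-B}^BG(S_t)\,dt$. We have $|R-R_B|\le C_G\,\mathrm E[(|Y|-B)^+\mid X=\cdot\,]$. By (F2), $\|R-R_B\|\le C_Ge^{-(B-1)^2/4}=C_G/J$.

The maps $t\mapsto G(S_t\pm\mathcal E)$ are monotone with values in $[0,1]$, so their Riemann sums are within $h$ of their integrals. Since $G$ is nondecreasing,

$$|\hat R-R_B|\le h+\int_{-B}^B\big[G(S_t+\mathcal E)-G(S_t-\mathcal E)\big]dt.$$

The function $G$ is the sum of a Lipschitz function and a multiple of $\mathbb 1_{\{u>\epsilon\}}$. The first part contributes at most $C_GB\mathcal E$. The second contributes at most the length of $\{t\in[-B,B]:|S_t-\epsilon|\le\mathcal E\}$.

If $\mathcal E\le\min(\epsilon,1-\epsilon)/2$, this length is at most $C_G\mathcal E$ by (6). Otherwise it is at most $2B\le C_GB\mathcal E$. Hence $|\hat R-R_B|\le h+C_GB\mathcal E$, and Lemma 5.1 concludes. □

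**Remark 5.3** (Ordinary least squares). One may replace $\Sigma$ by the empirical Gram matrix. Truncating $\hat S_l$ does not change $\hat R$. Summing (F5) over the thresholds gives $\mathrm E\|\mathcal E\|^2\le CJ(\kappa^2+N\log(en)/n)$ in place of Lemma 5.1. The upper bounds of Theorem 5.5 below then hold with $3/2+o(1)$ in place of $1+o(1)$.

### 5.3 Optimality

**Proposition 5.4.** *Let $G$ be any distortion and $1\le k\le d$. Put $b=\lfloor d/k\rfloor$ and $\lambda=\sqrt{b/(b+1)}$. If $\delta\le c(\rho\lambda)^k/\sqrt k$, then $n(\delta)\ge c\,44^{-k}D(k)\,\delta^{-2}$.*

*Proof.* **A. Reduction to a price.** For $|\theta|\le1/2$, let $y_\theta(u)\in[0,1]$ solve $y+\theta(y^2-y)=\Phi(u)$. Then $y_\theta(U)$ has density $1+\theta(2y-1)\in[\frac12,\frac32]$ on $[0,1]$. Implicit differentiation gives

$$0\le\partial_uy_\theta\le\sqrt{2/\pi},\qquad\tfrac8{27}\Phi(u)(1-\Phi(u))\le\partial_\theta y_\theta\le\tfrac12.$$

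If $\theta:\mathbb R^d\to[-\frac12,\frac12]$ is $\frac12$-Lipschitz, the payoff $\varphi(z,u)=y_{\theta(z)}(u)$ therefore belongs to $\mathcal L$. Given $X$, the loss has density $1+\bar\theta(X)(2y-1)$, where $\bar\theta=T_\rho\theta$.

By (4), $R=\Gamma\circ\bar\theta$, where $\Gamma(\theta)=\int y_\theta\,d\nu$ satisfies $\Gamma'\ge c$. By clipping and inverting $\Gamma$, an estimator of $R$ with error $\delta$ yields an estimator of $\bar\theta$ with error at most $C_1\delta$.

**B. A random payoff.** Choose $k$ disjoint blocks of $b$ coordinates. The $M=b^k$ products $z_I$ of one coordinate from each block are orthonormal Hermite polynomials of degree $k$. Draw $\xi\sim\mathcal N(0,\mathbf I_M)$ and set

$$f_\xi(z)=\operatorname{sign}\Big(\sum_I\xi_Iz_I\Big),\qquad v=(\langle f_\xi,z_I\rangle)_I.$$

Then $|v|\le1$. A standard Gaussian vector in $\mathbb R^b$ has mean length at least $b/\sqrt{b+1}$. Integrating first over $\xi$, we find

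$$\mathrm E[\xi\cdot v]=\mathrm E\Big|\sum_I\xi_IZ_I\Big|\ge\sqrt{2/\pi}\,\lambda^k\sqrt M.$$

Let $r^2=k/(k+1)$ and $\theta=\alpha T_rf_\xi$, where $\alpha$ is defined by $\alpha(\rho r)^k=\zeta:=4C_1\delta\lambda^{-k}$. Since $r^k\ge e^{-1/2}$, the hypothesis on $\delta$ ensures that $\alpha\le1/(2\sqrt k)$. By (F1), $\theta$ meets the conditions of step A.

The function $f_\xi$ is odd in each block, so it has no Hermite component of degree below $k$. Consequently $\|\bar\theta\|\le\zeta$ and $\langle\bar\theta,z_I\rangle=\zeta v_I$.

**C. Information.** Divide the coefficients of the estimator of $\bar\theta$ by $\zeta$, and project on the unit ball. This gives an estimator $\hat v$ with $|\hat v|\le1$ and $\mathrm E|\hat v-v|^2\le\lambda^{2k}/16$. By the Cauchy–Schwarz inequality, $\mathrm E[\xi\cdot\hat v]\ge\lambda^k\sqrt M/2$.

Let $\mathcal I$ be the mutual information between $\xi$ and the sample. The $\chi^2$ divergence of one observation from the model $\theta=0$ equals $\|\bar\theta\|^2/3$. Hence $\mathcal I\le n\zeta^2/3$.

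As in Russo & Zou (2016), the Donsker–Varadhan formula gives $t\,\mathrm E[\xi\cdot\hat v]\le\mathcal I+t^2/2$ for all $t$. Thus $\mathcal I\ge M\lambda^{2k}/8$, and $n\ge c(b\lambda^4)^k\delta^{-2}$. It remains to note that $b\lambda^4\ge d/(8k)$ and $D(k)\le(2ed/k)^k$. □

We can now conclude on the second question.

**Theorem 5.5** (Sample complexity). *Let $G$ be the identity or have order $j\ge1$, and put $n_*=D(k_*)\,\delta^{-2}$. As $\delta\to0$, uniformly in $d\ge3$,*

$$n_*^{\,c}\le n(\delta)\le n_*^{1+o(1)}.$$

*Algorithm 1 attains the upper bound with at most $D(k_*)^{1+o(1)}$ random units and $J\le2\delta^{-1}\log^2(1/\delta)$ thresholds. If moreover $d/\log(1/\delta)$ tends to $0$ or to $\infty$, then $n(\delta)=n_*^{1+o(1)}$.*

*Proof.* Let $\delta'=\delta/\log^2(1/\delta)$. Take the least $k$ with $\rho^k\le\delta'$, the least power of two $J\ge1/\delta'$, and $n=\lceil D(k)/\delta'^2\rceil$. The right side of (13) is then at most $\delta$ for small $\delta$. Since $k=(1+o(1))k_*$, the upper bounds follow from (2).

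For the general lower bound, take $k=\min(d,\lfloor c_1k_*\rfloor)$. If $c_1$ is small, Proposition 5.4 applies, because $\lambda^2\ge1/2$, and moreover $44^k\le1/\delta$. Thus $n(\delta)\ge cD(k)/\delta$. If $k<d$, we conclude by (2). If $k=d$, we use instead $D(k_*)\le4^{k_*}\le\delta^{-C}$.

If $d/k_*\to0$, then $\log D(k_*)=o(k_*)$. The bound $n(\delta)\ge c\delta^{-2}$, obtained with $k=1$, is then sufficient.

If $d/k_*\to\infty$, fix $\vartheta\in(0,1)$ and take $k=\lfloor\vartheta k_*\rfloor$. Then $\lambda\to1$, so Proposition 5.4 eventually applies. Since $\log D(k_*)\ge k_*\log(d/k_*)$, the factors $44^{-k}$ and $\delta^{-2}$ are $D(k_*)^{o(1)}$. By (2), $n(\delta)\ge n_*^{\vartheta-o(1)}$, and we let $\vartheta\uparrow1$. □

**Example 5.6.** For fixed $\rho$ and $\delta=d^{-1/2}$, VaR needs $2^{\Omega(d)}$ units in one hidden layer. Algorithm 1 uses $d^{O(\log d)}$ units and samples.

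The constants in Proposition 4.2 and Theorem 5.2 do not depend on $\rho$, so we may also take $\rho=d^{-1/2}$ and $\delta=1/d$. For VaR, $|\hat\nu|=1$, and the choice $\omega=d/8$ gives $N^{\rm lin}\ge2^{\Omega(d)}$. Algorithm 1 with $k=3$ then succeeds, for large $d$, with $O(d^3)$ units and $O(d^5\log^4d)$ samples.

## 6 Conclusion

For Lipschitz losses in Gaussian factor models, the width of a one-hidden-layer network is governed by the singularity of the distortion. The three usual targets rank as in the experiments of Nguyen (2020):

- the price requires a polynomial degree of order $\log(1/\delta)$;
- ES requires a degree of order $1/\delta$;
- VaR requires a degree of order $1/\delta^2$.

This ranking reflects the architecture. With the regression in the middle layer, one fit serves all three targets, and their minimax sample sizes agree in the sense of Theorem 5.5.

The results are worst-case statements, and a trained layer can do much better on a structured portfolio. We have not bounded the conditioning of the small-scale features of Lemma 4.1, although the analysis of Section 5.2 accepts any features with a small pricing error $\kappa$. The exact exponents in Theorem 4.6, and in Theorem 5.5 when $d$ is comparable to $\log(1/\delta)$, remain open.

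## 7 Appendix: Standard Facts

**(F1) Hermite expansions** (Bogachev 1998). Each $f\in L^2(\gamma)$ is the orthogonal sum of its Hermite components $f^{[m]}$. The operator $T_rf(x)=\mathrm Ef(rx+\sqrt{1-r^2}\,W)$ multiplies $f^{[m]}$ by $r^m$. With the Hilbert–Schmidt norm on derivatives,
$$\|\nabla^if\|^2=\sum_mm(m-1)\cdots(m-i+1)\|f^{[m]}\|^2.$$
If $|f|\le1$, the $i$-th derivative of $T_rf$ in any unit direction is bounded by $\sqrt{i!}\,(r/\sqrt{1-r^2})^i$. The components of degree $m$ correspond to symmetric tensors of order $m$ by an isometry that commutes with rotations. For a unit vector $v$, it maps the normalized Hermite polynomial of $v\cdot x$ to $v^{\otimes m}$.

**(F2) Isoperimetry and concentration** (Bogachev 1998). Let $Y$ be a 1-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}Y\le1$ and, for $a\ge0$,
$$\Phi^{-1}(\mathrm P(Y>t+a))\le\Phi^{-1}(\mathrm P(Y>t))-a,\qquad\mathrm P(|Y-\mathrm EY|>a)\le2e^{-a^2/2}.$$

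**(F3) Jackson's theorem** (DeVore & Lorentz 1993, Chapter 7). For $m\ge j$, $E_m(H)$ is at most a constant depending on $j$ times the supremum, over $0<h\le1/m$, of the $L^1([0,1-jh])$ norm of the $j$-th difference of $H$ with step $h$.

**(F4) Spherical harmonics** (Atkinson & Han 2012). The harmonics of degree $i$ form the eigenspace of $-\Delta_S$ for the eigenvalue $i(i+d-2)$. Their dimension satisfies $h_i\ge\binom{d-2+i}{i}$. Under the uniform probability on the sphere, a kernel $\psi(v\cdot v')$ acts on them by a scalar $\lambda_i$, and the component of degree $i$ of $v\mapsto\psi(v_1)$ has squared norm $h_i\lambda_i^2$. Moreover,
$$\mu_m=\mathrm Ev_1^{2m}=\prod_{i=1}^m\frac{2i-1}{d+2i-2}.$$

**(F5) Truncated least squares** (Györfi et al. 2002, Theorem 11.3). Consider responses in $[0,1]$ with regression function $f$. Least squares over an $N$-dimensional space $V$, truncated to $[-1,1]$, has expected squared $L^2$ error at most $8\operatorname{dist}(f,V)^2+C_0N\log(en)/n$, where $C_0$ is universal.

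## References

Albanese, C., Crépey, S., Hoskinson, R. & Saadeddine, B. (2021), 'XVA analysis from the balance sheet', *Quantitative Finance* **21**(1), 99–123.

Atkinson, K. & Han, W. (2012), *Spherical Harmonics and Approximations on the Unit Sphere*, Springer.

Barrera, D., Crépey, S., Gobet, E., Nguyen, H.-D. & Saadeddine, B. (2022), 'Statistical learning of value-at-risk and expected shortfall', arXiv:2209.06476.

Barron, A. R. (1993), 'Universal approximation bounds for superpositions of a sigmoidal function', *IEEE Transactions on Information Theory* **39**(3), 930–945.

Bogachev, V. I. (1998), *Gaussian Measures*, American Mathematical Society.

Bortolotto, C., Ganacim, F. & Oliveira, R. I. (2026), 'Depth separation for neural networks under Gaussian measure', arXiv:2610.28800.

Bruna, J. (2026), 'The multiscale single-index model: a stylized model for hierarchical feature learning', arXiv:2607.03347.

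Chernozhukov, V., Fernández-Val, I. & Galichon, A. (2010), 'Quantile and probability curves without crossing', *Econometrica* **78**(3), 1093–1125.

Chernozhukov, V., Fernández-Val, I. & Melly, B. (2013), 'Inference on counterfactual distributions', *Econometrica* **81**(6), 2205–2268.

DeVore, R. A. & Lorentz, G. G. (1993), *Constructive Approximation*, Springer.

Driscoll, T. A. & Fornberg, B. (2002), 'Interpolation in the limit of increasingly flat radial basis functions', *Computers & Mathematics with Applications* **43**, 413–422.

Eldan, R. & Shamir, O. (2016), The power of depth for feedforward neural networks, *in* 'Conference on Learning Theory'.

Foresi, S. & Peracchi, F. (1995), 'The conditional distribution of excess returns: an empirical analysis', *Journal of the American Statistical Association* **90**, 451–466.

Gonon, L. (2023), 'Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality', *Journal of Machine Learning Research* **24**.

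Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Hsu, D., Sanford, C., Servedio, R. A. & Vlatakis-Gkaragkounis, E. V. (2021), On the approximation power of two-layer networks of random ReLUs, *in* 'Conference on Learning Theory'.

Huang, G.-B., Zhu, Q.-Y. & Siew, C.-K. (2006), 'Extreme learning machine: theory and applications', *Neurocomputing* **70**, 489–501.

Kostic, V. R. et al. (2024), Neural conditional probability for uncertainty quantification, *in* 'Advances in Neural Information Processing Systems'.

Mhaskar, H. N. (1996), 'Neural networks for optimal approximation of smooth and analytic functions', *Neural Computation* **8**(1), 164–177.

Nguyen, H.-D. (2020), Learning conditional expectation, value-at-risk, and expected shortfall by randomized neural networks, Master's report, Paris-Saclay.

Padilla, O. H. M., Tansey, W. & Chen, Y. (2022), 'Quantile regression with ReLU networks: estimators and minimax rates', *Journal of Machine Learning Research* **23**.

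Russo, D. & Zou, J. (2016), Controlling bias in adaptive data analysis using information theory, *in* 'Artificial Intelligence and Statistics'.

Sontag, E. D. (1991), Feedback stabilization using two-hidden-layer nets, *in* 'American Control Conference', pp. 815–820.

Takeuchi, I., Le, Q. V., Sears, T. D. & Smola, A. J. (2006), 'Nonparametric quantile estimation', *Journal of Machine Learning Research* **7**, 1231–1264.

Wang, C. & Feng, X. (2024), Optimal kernel quantile learning with random features, *in* 'International Conference on Machine Learning'.

Wang, S. (1996), 'Premium calculation by transforming the layer premium density', *ASTIN Bulletin* **26**(1), 71–92.

Yehudai, G. & Shamir, O. (2019), On the power and limitations of random features for understanding neural networks, *in* 'Advances in Neural Information Processing Systems'.

Yu, M., Tan, K. M., Wang, H. J. & Zhou, W.-X. (2025), 'Deep neural expected shortfall regression with tail-robustness', arXiv:2511.08772.
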